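# A Characterization of the Even Linear Languages That Are Periodic under Joining Extremes and Its Application to the Learning Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

A language is even linear exactly when the *joined extremes* transformation $\sigma$ makes it regular. We determine which even linear languages come back to themselves when $\sigma$ is iterated. They are characterized by a commutation law on positions, and they are the only ones that remain even linear under all iterates of $\sigma^{-1}$. The characterization rests on a gap theorem: if a regular language $L$ is not periodic, every deterministic automaton for $\sigma^k(L)$ has at least $2^{k-1}$ states. This bound is optimal to within three states. Finally, we apply it to learning by repeated reduction, and we decide periodicity of deterministic automata and grammars in polynomial time.

## 1 Introduction.

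One way to learn a family of languages is to rearrange the letters of the examples so that the target becomes regular. For the even linear languages of Amar and Putzolu [2], a reduction to regular inference was found by Takada [11]. Sempere and García [10] obtained one from the transformation
$$\sigma(a_1a_2\cdots a_n)=a_1a_na_2a_{n-1}\cdots,$$
and they also associated a canonical grammar with every even linear language. Since regular languages are even linear, $\sigma$ maps the even linear family injectively into itself. It is then natural to ask which languages are periodic, which have preimages of all orders within the family, and what happens to the canonical grammar along an orbit.

Several works deal with this transformation. Jantzen and Petersen [8] call it *twist*, and prove that it preserves regularity but not context-freeness. Jantzen [7] studies families of languages closed under it. Henshall, Rampersad and Shallit [6] show that its inverse does not preserve regularity. Takada [12] iterates his own reduction to obtain a hierarchy of learnable families. On words of a fixed length, $\sigma$ is a form of the milk shuffle of cards, whose description by doubling modulo an odd number is classical [1, 4]. To our knowledge, the orbits of individual languages have not been studied.

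Commutative languages are obviously fixed by $\sigma$, but so is $(abb)^*ab$. We show that this example is typical. An even linear language is periodic iff, for some $m$, it allows two letters of a long word of length $n$ to be exchanged whenever their positions $i,j\geq1$, counted from $0$, satisfy
$$i\equiv\pm j\pmod{\gcd(m,2n-1)}.$$
Moreover, a single small automaton far enough along the orbit forces this law. In particular, if $K$ has a deterministic automaton with $s$ states and $\sigma^{-k}(K)$ is regular for one $k>1+\log_2s$, then $\sigma^{-k}(K)$ is regular for every $k$.

## 2 Basic concepts and notation.

Let $\Sigma$ be a finite alphabet and $\lambda$ the empty word. Positions are numbered from $0$, and $u_j$ is the letter of $u$ in position $j$. We define
$$\sigma(\lambda)=\lambda,\qquad \sigma(a)=a,\qquad \sigma(axb)=ab\,\sigma(x)\qquad(a,b\in\Sigma,\ x\in\Sigma^*).$$
This is the transformation of [10] without the separators between pairs. In a word of length $n$, put $N=2n-1$ and let $\|j\|$ be the distance from $j$ to the nearest multiple of $N$. Then $\sigma$ moves the letter in position $i$ to position $\|2i\|$, so $\sigma^k$ moves it to $\|2^ki\|$. A language $L$ is *periodic* if $\sigma^T(L)=L$ for some $T\geq1$.

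Deterministic finite automata (DFA) are complete, and $q\cdot u$ is the state reached from $q$ by $u$. A *component* is a strongly connected component of the transition graph. We denote by $\mathrm{sc}(K)$ the number of states of the minimal DFA of $K$.

A language is *even linear* if it has a grammar with rules $A\to aBb$, $A\to a$ and $A\to\lambda$. The grammar is *deterministic* if $A,a,b$ determine $B$. We use the following known facts.

- $L$ is even linear iff $\sigma(L)$ is regular [10].
- Regular languages are even linear [2], so $\sigma$ preserves regularity.
- An even linear language $L$ has finitely many quotients $(u,v)L=\{w\mid uwv\in L\}$ with $|u|=|v|$. They are the nonterminals of its *canonical grammar* [10].

Let $\nu(L)$ be the number of these quotients, including the empty one if it occurs. A DFA for $\sigma(L)$ has states $A$ and $\langle A,a\rangle$ for each quotient $A$, with transitions $A\xrightarrow{a}\langle A,a\rangle\xrightarrow{b}(a,b)A$. The state $A$ is final if $\lambda\in A$, and $\langle A,a\rangle$ is final if $a\in A$. Hence
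$$\mathrm{sc}(\sigma(L))\leq(|\Sigma|+1)\,\nu(L).\tag{1}$$
After adding a sink, the same construction applies to any deterministic even linear grammar.

## 3 A characterization of the periodic Even Linear Languages.

We begin with the commutation law and the easy half of the characterization.

**Definition 1.** Two positions are *interchangeable* for $L$ at length $n$ if exchanging their letters never changes whether a word of length $n$ belongs to $L$. The language is *$m$-dihedral* if, for all sufficiently large $n$, any positions $1\leq i,j<n$ with $i\equiv\pm j\pmod{\gcd(m,2n-1)}$ are interchangeable.

Interchangeability is an equivalence relation, because $(i\;j)=(i\;l)(l\;j)(i\;l)$ for distinct $i,j,l$.

**Lemma 1** *$L$ is $m$-dihedral iff $\sigma(L)$ is. Every $m$-dihedral language is periodic.*

*Proof*

Let $g=\gcd(m,N)$. The permutation $i\mapsto\|2i\|$ carries interchangeability for $L$ to interchangeability for $\sigma(L)$. It fixes $0$ and, since $g$ is odd, it preserves the relation $i\equiv\pm j\pmod g$ in both directions. This proves the first assertion.

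Choose $T\geq1$ with $2^T\equiv1$ modulo the odd part of $m$. Then $\|2^Ti\|\equiv\pm i\pmod g$. At all large lengths, $\sigma^T$ is therefore a product of transpositions of interchangeable positions. Some power of $\sigma^T$ is the identity at the finitely many remaining lengths. ∎

For the converse we fix the following setting, until the end of the proof of Theorem 2. The language $L$ is regular, $k\geq0$, and
$$t=2^k,\qquad K=\sigma^k(L),\qquad s=\mathrm{sc}(K)<t/2,\qquad m=\mathrm{lcm}(1,\dots,s).$$
All states are states of the minimal DFA of $K$. Since $\gcd(m,t)\leq t/4$,
$$j,\ j+m,\ j+2m\ \text{ are distinct modulo }t\text{, for every }j.\tag{2}$$

Write $\pi(i)=\|ti\|$. Divide the positions of a word of length $n$ into the intervals $I_b=\{i\mid bN/2\leq ti<(b+1)N/2\}$, for $0\leq b<t$. Then
$$\pi(i)=ti-\varepsilon N\ \text{ on }I_{2\varepsilon},\qquad \pi(i)=\varepsilon N-ti\ \text{ on }I_{2\varepsilon-1}.\tag{3}$$

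**Definition 2.** For $0\leq c<t$, *track $c$* of a word is the word formed by its letters in positions congruent to $c$ modulo $t$. We write $u\approx u'$ if the following hold:

- $|u|\equiv|u'|\pmod t$.
- For every $c$, the tracks $c$ of $u$ and $u'$ are syntactically equivalent for $L$, and so are their reversals.

**Lemma 2** *The relation $\approx$ is a congruence of finite index. If $u\approx u'$, then $p\cdot u=p\cdot u'$ for every state $p$.*

*Proof*

The first assertion is immediate. The residues $-\varepsilon N$ for $0\leq\varepsilon<t/2$, and $\varepsilon N$ for $1\leq\varepsilon\leq t/2$, are distinct modulo $t$. By (3), the bijection $\pi$ thus maps each interval monotonically onto the positions of one track.

So $\sigma^{-k}(y)$ is the concatenation of the tracks of $y$, some of them reversed. Their order and orientations depend only on $|y|$ modulo $t$. Hence $\approx$ saturates $K$, and it refines the syntactic congruence of $K$. ∎

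A word $E$ is *idempotent* if $EE\approx E$. Fix $\omega\geq1$ such that $u^\omega$ is idempotent for every $u$, and put $\Omega=\omega mt$. A word is *full* if its length is a multiple of $\Omega$. Definition 2 directly gives the following rule, which lets us move tracks relative to one another.

> **Sliding rule.** Let $E,F,u,w$ be full, with $E$ and $F$ idempotent. If, for each $c$, track $c$ of $w$ is track $c$ of some word in $E^+uF^+$, then $w\approx EuF$.

**Definition 3.** Two words are *anagrams* if, for each residue modulo $m$, they have the same multiset of letters in the positions with that residue. We write $p\simeq p'$ if the languages accepted from $p$ and $p'$ differ in finitely many words (this relation comes from hyper-minimization [3]). A state $p$ is *good* if $p\cdot u\simeq p\cdot u'$ for all anagrams $u,u'$.

**Definition 4.** A *loop* at $q$ is a nonempty word $w$ with $q\cdot w=q$, and $q$ is *cyclic* if it has a loop. For a cyclic state $q$:

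- $d(q)$ is the greatest common divisor of the lengths of its loops.
- $\Sigma_q(j)$ is the set of letters that occur in some loop at $q$ in a position congruent to $j$ modulo $d(q)$.
- A nonempty word $e$ is *admissible* for $q$ if, for every $j\geq0$, letter $j$ of $e^\infty=eee\cdots$ belongs to $\Sigma_q(j)$.

Every loop at $q$ is admissible for $q$. We collect five further elementary facts.

**(A1)** If $p\simeq p'$, then $p\cdot v\simeq p'\cdot v$ for every $v$. Conversely, if this holds for all $v$ of one fixed length, then $p\simeq p'$. By minimality, there is an $h$ such that $p\simeq p'$ and $|v|\geq h$ imply $p\cdot v=p'\cdot v$. States reachable from a good state are good.

**(A2)** The number $d(q)$ is constant on each component, and it divides $m$, since a shortest loop has length at most $s$. If $r=q\cdot v$ is in the component of $q$ and $d(q)$ divides $|v|$, then $\Sigma_r=\Sigma_q$. Indeed, a return word $v'$ also has length divisible by $d(q)$. A loop $w$ at $r$ gives the loop $vwv'$ at $q$, and symmetrically.

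**(A3)** If $a\in\Sigma_q(j)$, then some full loop at $q$ has $a$ in a position congruent to $j$ modulo $\Omega$. Indeed, the loop lengths modulo $\Omega$ form the subgroup generated by $d(q)$, so we may prepend and append suitable loops.

**(A4)** If $e$ is admissible for $q$, so is its prefix of length $\gamma=\gcd(|e|,d(q))$. Indeed, if $j\equiv j'\pmod\gamma$, some $j''\geq 0$ is congruent to $j$ modulo $d(q)$ and to $j'$ modulo $|e|$. So letter $j'$ of $e^\infty$ belongs to $\Sigma_q(j)$.

**(A5)** Suppose that $|e|$ divides $d(r)$, and that the run from $r$ on $e^\infty$ stays in the component of $r$ for $s$ steps. Then $r\cdot e^{\Omega/|e|}$ belongs to that component and is fixed by $e^{m/|e|}$. Indeed, a state is repeated during those steps, at a distance that is a multiple of $|e|$ and a divisor of $m$. From then on the run is periodic.

The main step is to show that letters can be permuted once a cycle has been reached. We will slide the letters of a word into a periodic background, separate them from one another, and prove that separated letters commute.

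**Theorem 1** *Every cyclic state is good.*

*Proof*

Suppose not. Choose a component $C$ containing a cyclic state that is not good, such that all cyclic states reachable from $C$ and outside $C$ are good. We will find a good state in $C$, which contradicts (A1).

**Step 1. Choice of a background.**

Fix $q_0\in C$. Let $e$ be a shortest admissible word for $q_0$, and let $\delta=|e|$. By (A4), $\delta$ divides $d(q_0)$. We call $e^\infty$ the *background* and write $e_j$ for its letter $j$. Put $G=e^{m/\delta}$ and $E=e^{\Omega/\delta}$. The word $E$ is idempotent.

Concatenating loops given by (A3), we obtain a full loop $u$ at $q_0$ which, for each $0\leq c<t$, has $e_c$ in some position $l_c\Omega+c$. Let $l=\max_c l_c$. Let $F$ be the power of a shortest loop at $q_0$ that has length $\Omega$; it is idempotent. Form a word $w$ by taking each track $c$ from $F^{1+l-l_c}uF^{1+l_c}$.

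By the sliding rule, $w\approx FuF$. So $w$ is a loop at $q_0$, and its run stays in $C$. Starting at position $(l+1)\Omega$, it reads $e_0\cdots e_{t-1}$. Since $t>s$, (A5) yields a state $q\in C$, reached from $q_0$ by a full word, with $q\cdot E=q$.

Let $P=\{q\cdot vE\mid v\text{ full}\}$. Every $p\in P$ is fixed by $E$, and hence is cyclic. If $p\notin C$, it is good. If $p\in C$, then $\Sigma_p=\Sigma_{q_0}$ by (A2), and $p\cdot G=p$ by (A5).

**Step 2. Isolated letters commute.**

Let $[a,i]$ be the word $EE'E$, where $E'$ is $E$ with its letter in position $i\bmod\Omega$ replaced by $a$. These words map $P$ into $P$. The sliding rule gives
$$[a,i][b,j]\approx[b,j][a,i]\qquad\text{if }i\not\equiv j\pmod t.\tag{4}$$
We claim that
$$p\cdot[a,i]\simeq p\cdot[a,i+m]\qquad\text{for all }p\in P.\tag{5}$$
The two words are anagrams, so only the case $p\in C$ needs proof. Put $r=p\cdot[a,i]$ and $r'=p\cdot[a,i+m]$.

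The word $G[a,i]G^{\Omega/m-1}$ is full, and it begins and ends with $E$. It has $a$ in a position congruent to $i+m$ modulo $\Omega$, and background letters elsewhere. It is therefore $\approx[a,i+m]$. Since $p\cdot G=p$, we get $r'=r\cdot G^{\Omega/m-1}$ and $r'\cdot G=r$. Thus $r$ and $r'$ lie in one component, and $\Sigma_r=\Sigma_{r'}$.

If $\delta$ divides $d(r)$, then (A5) gives $r\cdot G=r$, so $r'=r$.

Otherwise $r$ and $r'$ are outside $C$, so they are good. The word $e$ is admissible for $r$, because $E$ is a loop at $r$. By (A4), a strictly shorter word is admissible for $r$. By the choice of $e$, that word is not admissible for $p$. Hence there exist $j$ and $b\in\Sigma_r(j)\setminus\Sigma_p(j)$. Adding $m$ or $2m$ to $j$ if necessary, we may assume by (2) that $j$ is congruent to neither $i$ nor $i+m$ modulo $t$.

Let $Z=[b,j]^\omega$. If $p\cdot Z$ were in $C$, then $Z$ would be a prefix of a loop at $p$, giving $b\in\Sigma_p(j)$. So $p\cdot Z$ is good.

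By (A3), take a full loop $u$ at $r$ with $b$ in a position congruent to $j$ modulo $\Omega$, and consider the loop $w=E^{3\omega}u^\omega$ at $r$. Exchanging those $\omega$ occurrences of $b$ with letters of $E^{3\omega}$ shows that $w$ is an anagram of some word $Zv$. Since $r$ is good and $Z$ is idempotent,
$$r\cdot Z=r\cdot wZ\simeq r\cdot ZZv=r\cdot Zv\simeq r\cdot w=r.$$
In the same way, $r'\cdot Z\simeq r'$. Using (4) and the goodness of $p\cdot Z$, we obtain
$$r\simeq r\cdot Z=p\cdot Z[a,i]\simeq p\cdot Z[a,i+m]=r'\cdot Z\simeq r'.$$
This proves (5).

Now let $i\equiv j\pmod t$ and $p\in P$. By (2), (4) and (5),
$$p\cdot[a,i][b,j]\simeq p\cdot[a,i+m][b,j]=p\cdot[b,j][a,i+m]\simeq p\cdot[b,j][a,i].$$
We have therefore established the following.

> **(∗)** For $p\in P$, the $\simeq$-class of $p\cdot[a_1,j_1]\cdots[a_l,j_l]$ depends only on the multiset of pairs $(a_i,\ j_i\bmod m)$.

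**Step 3. The letters of one track can be isolated.**

For a nonempty full word $u$, let $u\langle c\rangle$ be the word of the same length that agrees with $u$ on track $c$ and with the background elsewhere. Let $X_c(u)$ be the product of the words $[u_j,j]$ over the positions $j$ of track $c$, in increasing order. We claim that
$$p\cdot u\langle c\rangle\,w\langle c\rangle\simeq p\cdot X_c(u)\,w\langle c\rangle\qquad\text{if }p\in P\text{ and }|w|=3\Omega.\tag{6}$$

In the first word, each letter of track $c$ of $u$ is followed by a *gap* of $t-1\geq s$ background letters. The second word is obtained by prefixing $E$, which fixes $p$, and repeatedly lengthening gaps by $\Omega$ background letters. It suffices to show that one such lengthening preserves the $\simeq$-class of the last state.

On the first $s$ letters of the gap, the run visits some state $r$ twice. Let $\widetilde E$ be the $\Omega$ letters of the background starting at the position of the first visit. Lengthening the gap amounts to inserting $\widetilde E$ there. This word is idempotent, being the $(\Omega/\delta)$-th power of a conjugate of $e$.

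- If $r\in C$, the distance between the visits is a multiple of $\delta$ and a divisor of $\Omega$. So $r\cdot\widetilde E=r$.
- If $r\notin C$, then $r$ is good. The remainder $v$ of the word includes the last $2\Omega$ letters of $w\langle c\rangle$. Positions $j$ and $j+m$ cannot both be on track $c$, so $v$ has at least $\Omega/m$ background letters in each residue class modulo $m$. Hence $v$ is an anagram of some word $\widetilde Ev'$, and
$$r\cdot\widetilde Ev\simeq r\cdot\widetilde E\widetilde Ev'=r\cdot\widetilde Ev'\simeq r\cdot v.$$

This proves (6).

**Step 4. Exchanges within one track.**

Let $u,u'$ be full words that differ by exchanging two letters whose positions are congruent modulo $\Omega$. These positions lie on one track $c$. We show that $q\cdot u\simeq q\cdot u'$.

By Ramsey's theorem, every sufficiently long word $v$ factors as $v_1Fv_2$, with $v_1$ full, $F$ nonempty, full and idempotent, and $|v_2|\geq h$. Put $y=uv_1$ and $y'=u'v_1$, and choose $l$ with $l|F|\geq|y|+3\Omega$. Form the word whose track $c$ comes from $EyF^{l+1}$ and whose other tracks come from $E^{1+l|F|/\Omega}yF$. It is $\approx EyF$, and it has the form
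$$E\;y\langle c\rangle\;w\langle c\rangle\;z,\qquad |w|=3\Omega.$$
The same construction for $y'$ gives the same $w\langle c\rangle$ and $z$, because $y$ and $y'$ agree outside track $c$. By (6) and (∗),
$$q\cdot yF\simeq q\cdot X_c(y)\,w\langle c\rangle z\simeq q\cdot X_c(y')\,w\langle c\rangle z\simeq q\cdot y'F.$$
Since $|v_2|\geq h$, we get $q\cdot uv=q\cdot u'v$. This holds for all sufficiently long $v$, as required.

**Step 5. The state $q$ is good.**

Let $u$ be nonempty and full. The words $EEu$ and $EuE$ are connected by exchanges as in Step 4, so $q\cdot u=q\cdot EEu\simeq q\cdot EuE$. By the sliding rule,
$$EuE\approx\prod_{c=0}^{t-1}\big(E\,u\langle c\rangle\,E^3\big).$$
Applying (6) with $w=E^3$ to the successive factors gives
$$q\cdot u\simeq q\cdot X_0(u)\cdots X_{t-1}(u).$$
By (∗), $q\cdot u\simeq q\cdot u'$ whenever $u,u'$ are full anagrams. For arbitrary anagrams, append every word of a fixed length that makes them full, and apply (A1). Thus $q$ is good, which is the desired contradiction. ∎

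Theorem 1 supplies exchanges in $K$. When we carry them back to $L$, the alternating signs in (3) produce two reflections, and these generate the dihedral law.

**Theorem 2** *If $L$ is regular and $s=\mathrm{sc}(\sigma^k(L))<2^{k-1}$, then $L$ is $m$-dihedral for $m=\mathrm{lcm}(1,\dots,s)$.*

*Proof*

Let $n$ be sufficiently large, and write $i\sim j$ for interchangeability for $L$ at length $n$.

Call a position $i$ *free* if $s\leq\pi(i)<n-h$. All but $s+h$ positions are free. After $s$ letters, every run has visited a cyclic state, so it is in a good state. Therefore
$$i,j\text{ free and }\pi(i)\equiv\pi(j)\pmod m\quad\Longrightarrow\quad i\sim j.\tag{7}$$
For a residue $c$ modulo $m$, let $B(c)$ be the $\sim$-class containing the free positions $i$ with $\pi(i)\equiv c$.

Let $S_l$ be the image of $\Sigma^l$ in the syntactic monoid of $L$. This sequence is ultimately periodic. Choose a multiple $\Lambda$ of $m$, independent of $n$, such that $S_{l+\Lambda}=S_l$ for $l\geq\Lambda-1$. For $i<j$, whether $i\sim j$ depends only on $S_i$, $S_{j-i-1}$ and $S_{n-1-j}$.

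Call $i$ *inner* if $\Lambda\leq i\leq n-1-\Lambda$. Within a given residue class modulo $\Lambda$, either all pairs of distinct inner positions are interchangeable or none are. For large $n$, each interval $I_b$ contains at least two free inner positions of each class. Two such positions in $I_0$ are interchangeable by (3) and (7). Hence
$$i,j\text{ inner and }i\equiv j\pmod\Lambda\quad\Longrightarrow\quad i\sim j.\tag{8}$$

Fix $c$, and put $\mu=\gcd(m,t)\leq t/4$. Since $N$ is odd, there is an $\varepsilon$ with $1\leq\varepsilon\leq\mu$ such that $\mu$ divides $c+\varepsilon N$. So $t\rho\equiv c+\varepsilon N\pmod m$ for some $\rho$. As $2\varepsilon+1\leq t-1$, we can choose free inner positions congruent to $\rho$ modulo $\Lambda$ in each of $I_{2\varepsilon-1}$, $I_{2\varepsilon}$ and $I_{2\varepsilon+1}$. By (3), their images under $\pi$ are congruent modulo $m$ to $-c$, $c$ and $N-c$, respectively. By (8),
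$$B(-c)=B(c)=B(N-c).$$
This holds for every $c$, so also $B(c+N)=B(c)$. Thus $B(c)$ depends only on $\pm c$ modulo $g=\gcd(m,N)$.

It remains to check that every position $i\geq1$ belongs to $B(ti)$.

- If $i$ is free, this follows from $\pi(i)\equiv\pm ti\pmod g$.
- If $i$ is inner, (8) gives a free position $i'\sim i$ with $i'\equiv i\pmod\Lambda$, and $B(ti')=B(ti)$.
- Every other position $i\geq1$ is free. If $i<\Lambda$, then $\pi(i)=ti$. If $i=n-1-l$ with $0\leq l<\Lambda$, then $\pi(i)=t(2l+1)/2$. In both cases $s<t/2\leq\pi(i)<t\Lambda\leq n-h$.

Consequently $i\sim j$ whenever $i,j\geq1$ and $i\equiv\pm j\pmod g$. ∎

We can now state the characterization.

**Theorem 3** *For an even linear language $L$, the following conditions are equivalent.*

1. *$L$ is periodic.*
2. *$\sigma^k(L)$ is even linear for every integer $k$, positive or negative.*
3. *The canonical grammars of the languages $\sigma^k(L)$, $k\geq0$, have bounded size.*
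4. *$L$ is $m$-dihedral for some $m$.*

*If they hold, all the languages $\sigma^k(L)$ are regular. If they fail, then $\nu(\sigma^k(L))\geq2^{k-1}/(|\Sigma|+1)$ for every $k\geq0$.*

*Proof*

- Condition 4 implies condition 1 by Lemma 1.
- Under condition 1 the orbit is finite. Each of its members is $\sigma^k(L)$ for some $k\geq1$, and hence is regular. This gives conditions 2 and 3.
- Under condition 2, choose $k$ with $2^{k-1}>\mathrm{sc}(\sigma(L))$. The language $\sigma^{1-k}(L)$ is regular, since $\sigma^{-k}(L)$ is even linear. Theorem 2 applies to it, and Lemma 1 gives condition 4.
- If condition 4 fails for $L$, it fails for the regular language $\sigma(L)$. By Theorem 2, $\mathrm{sc}(\sigma^{k+1}(L))\geq2^{k-1}$ for all $k\geq0$. Inequality (1) gives the stated bound, so condition 3 fails. ∎

**Example**

For $T\geq1$, put $g=2^T+1$. Let $D_T\subseteq\{a,b\}^*$ consist of the words whose length $n$ satisfies $g\mid2n-1$ and which have $b$ exactly in the positions congruent to $\pm1$ modulo $g$. This language is regular. In $\sigma^k(D_T)$ the letters $b$ occupy the positions congruent to $\pm2^k$, so the least period of $D_T$ is $T$. Thus every period occurs. For instance, $D_1=(abb)^*ab$ is fixed, while $\sigma$ exchanges
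$$D_2=(abaab)^*aba\qquad\text{and}\qquad(aabba)^*aab.$$

We finish this section by showing that the threshold in Theorem 2 is almost exact.

**Theorem 4** *Let $|\Sigma|\geq2$ and $k\geq1$. The minimum of $\mathrm{sc}(\sigma^k(L))$ over the regular languages $L$ that are not periodic lies between $2^{k-1}$ and $2^{k-1}+3$.*

*Proof*

The lower bound follows from Theorem 2 and Lemma 1.

For the upper bound, put $r=2^{k-1}$ and $L=\Sigma^r\Sigma^*a$. At large lengths the last position is interchangeable with no other. So $L$ is not $m$-dihedral for any $m$, and by Theorem 3 it is not periodic. For $n>r$ we have $\|2^k(n-1)\|=r$. Therefore $\sigma^k(L)=\Sigma^ra\Sigma^*$, which has a DFA with $r+3$ states. ∎

## 4 Application to the learning problem.

The scheme of [10] can be iterated, in analogy with [12]. Let $\mathcal R_k$ be the family of languages $L$ for which $\sigma^k(L)$ is regular. These families form an increasing chain that begins with the regular and the even linear languages. To identify $L\in\mathcal R_k$ in the limit from positive and negative examples, one applies $\sigma^k$ to the sample and runs a regular inference algorithm such as [9].

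A learner who does not know the level of the target may be tempted to choose a large $k$. This never prevents identification, but our results show that it has a cost. Let $L\in\mathcal R_j$ and $k\geq j$, and let $s$ be the size of the minimal DFA to be inferred. There are just two cases.

- If $L$ is periodic, it is already regular, and $s$ is bounded independently of $k$.
- If $L$ is not periodic, Theorem 2 and Lemma 1 applied to $\sigma^j(L)$ give $s\geq2^{k-j-1}$. Equivalently, the level of the target is at least $k-1-\log_2s$.

The two cases can be told apart efficiently from the inferred automaton, even though $\mathrm{lcm}(1,\dots,s)$ is exponentially large. We use Chrobak's normal form [5] in its effective version [13]: given a nondeterministic finite automaton, one can compute in polynomial time a finite union of progressions $\alpha+\beta\mathbb N$, with $\beta\geq0$, equal to the set of lengths of its accepted words.

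**Theorem 5** *Given a DFA or a deterministic even linear grammar, it is decidable in polynomial time whether its language is periodic.*

*Proof*

A language is periodic iff its image under $\sigma$ is. By Section 2, we may thus assume that we are given the minimal DFA of a language $K$. Let it have $s$ states, and put $m=\mathrm{lcm}(1,\dots,s)$.

If $K$ is periodic, then $\sigma^{-k}(K)$ is regular for every $k$, and Theorem 2 applies to it for large $k$. Together with Lemma 1, this shows that $K$ is periodic iff it is $m$-dihedral for this particular $m$.

Describe positions $1\leq i<j<n$ by the triple $(i,\ j-i-1,\ n-1-j)$. The triples for which $i$ and $j$ are not interchangeable form the union of the sets $U\times V\times W$, over all states $p,r,r'$ and letters $a,b$, where:

- $U$ is the set of lengths of nonempty words leading from the initial state to $p$.
- $V$ is the set of lengths of words $v$ with $p\cdot av\,b=r$ and $p\cdot bv\,a=r'$.
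- $W$ is the set of lengths of words accepted from exactly one of $r,r'$.

Each is the length set of an automaton with $O(s^2)$ states. So in polynomial time we can express the union as a union of products of three progressions.

The language $K$ fails to be $m$-dihedral iff, for one of these products and one choice of sign, infinitely many of its triples satisfy
$$\gcd(m,2n-1)\ \text{ divides }\ j\pm i.\tag{9}$$
Discard the finite products. In each remaining product, $i$, $j$ and $n$ are affine functions of three parameters in $\mathbb N$, and (9) depends only on those parameters modulo $m$. Hence one solution gives infinitely many.

Condition (9) is the conjunction of the conditions "$\gcd(Q,2n-1)$ divides $j\pm i$", where $Q$ ranges over the maximal prime powers dividing $m$. Each of them depends only on the parameters modulo $Q$. By the Chinese remainder theorem, they can be tested separately. Since $Q\leq s$, each test has at most $s^3$ cases. ∎

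## References

[1] J.-P. Allouche, M. Stipulanti, J.-Y. Yao. Doubling modulo odd integers, generalizations, and unexpected occurrences. arXiv:2504.17564. 2025.

[2] V. Amar, G. Putzolu. On a Family of Linear Grammars. *Information and Control* 7, pp 283-291. 1964.

[3] A. Badr, V. Geffert, I. Shipman. Hyper-minimizing minimized deterministic finite state automata. *RAIRO Theoretical Informatics and Applications* 43, pp 69-94. 2009.

[4] S. Butler, P. Diaconis, R. Graham. The mathematics of the flip and horseshoe shuffles. arXiv:1412.8533. 2014.

[5] M. Chrobak. Finite automata and unary languages. *Theoretical Computer Science* 47, pp 149-158. 1986.

[6] D. Henshall, N. Rampersad, J. Shallit. Shuffling and Unshuffling. arXiv:1106.5767. 2011.

[7] M. Jantzen. On twist-closed trios: a new morphic characterization of r.e. sets. *Foundations of Computer Science: Potential, Theory, Cognition*, pp 135-142. Springer. 1997.

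[8] M. Jantzen, H. Petersen. Cancellation in context-free languages: enrichment by reduction. *Theoretical Computer Science* 127, pp 149-170. 1994.

[9] J. Oncina, P. García. Inferring regular languages in polynomial update time. *Pattern Recognition and Image Analysis*. World Scientific. 1992.

[10] J. M. Sempere, P. García. A Characterization of Even Linear Languages and Its Application to the Learning Problem. *Grammatical Inference and Applications (ICGI-94)*, LNAI 862. Springer. 1994.

[11] Y. Takada. Grammatical inference for even linear languages based on control sets. *Information Processing Letters* 28, pp 193-199. 1988.

[12] Y. Takada. A hierarchy of language families learnable by regular language learning. *Information and Computation* 123, pp 138-145. 1995.

[13] A. W. To. Unary finite automata vs. arithmetic progressions. *Information Processing Letters* 109, pp 1010-1014. 2009.
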